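# The shortest stabilizing horizon in model predictive control of Kronecker blocks of high index

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the terminal ingredients of Ilchmann, Witschel and Worthmann can be improved for two building blocks of the Kronecker form: the nilpotent block of index $\nu$ and the singular block of size $(\nu-1)\times\nu$, both with stage cost $\|x\|^2$. If the terminal cost is omitted and the time shift is at most one, stability of the origin has the sharp threshold
$$T=\frac{\nu}{\pi}\log\frac{4\nu}{\pi j_0}+o(\nu),\qquad \nu\to\infty,$$
where $j_0=2.4048\ldots$ is the first positive zero of the Bessel function $J_0$. Every prediction horizon below this window yields instability, and every horizon above it yields local exponential stability. For unit box constraints, the inradius of their terminal region can be enlarged to its square root and no further, up to subexponential factors.

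## 1 Introduction

Ilchmann, Witschel and Worthmann (2022) developed model predictive control (MPC) for linear differential-algebraic equations (DAEs) which may be singular and of any index. They reduce the DAE to an ordinary differential equation (ODE) and obtain a terminal cost and a terminal region from a Riccati equation. Near the origin, their scheme is stabilizing for every prediction horizon, whatever the index. We ask how long the horizon must be if the terminal cost is dropped, and how much larger the terminal region could be.

It is known that sufficiently long horizons make terminal ingredients unnecessary, both for ODEs (Reble & Allgöwer, 2012; Boccia, Grüne & Worthmann, 2014) and for DAEs (Ilchmann, Witschel & Worthmann, 2019). These conditions are only sufficient. They rest on bounds for the ratio of the optimal value to the stage cost, and for the blocks studied here this ratio is exponential in the index. Exponential growth of Riccati solutions was shown for discrete-time integrator chains by Tsiamis et al. (2022).

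On the negative side, Chen, Ballance and Gawthrop (2003) found that a predictive controller based on Taylor expansion can lose stability when the relative degree exceeds four. Couthures, Bianchin and Hendrickx (2026) compute dimension-free worst cases for finite-horizon regulators in discrete time. We know of no earlier lower bound on the stabilizing horizon that grows with the index.

Our main result is such a bound, together with an upper bound that agrees with it in the first two terms. The proof writes the characteristic polynomial of the closed loop as an average over the $2^{\nu-1}$ ways of choosing one eigenvalue from each mirror pair of Hamiltonian eigenvalues. Near the threshold, the normalized average converges to a Bessel function of its order.

Several ingredients come from other fields. The underlying boundary value problem was solved by Watanabe et al. (2008) in work on Sobolev constants. The average has the form of a multi-soliton sum (Kay & Moses, 1956; Hirota, 1971), and the density in Case 2 of Section 4.2 is that of Gross and Witten (1980). The exponential rate in Section 5 was found by Kalyabin (2002, 2003) in closely related Sobolev extension problems.

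Section 2 introduces the systems and the MPC scheme. Section 3 derives the formula for the characteristic polynomial, and Section 4 proves the threshold. Terminal regions are treated in Section 5, and Section 6 gives an example.

**Notation.** $\mathbb C_+$ is the open right half-plane, and $\operatorname{spr}$ is the spectral radius. $J_\zeta$ is the Bessel function of the first kind of order $\zeta$. Throughout, $\nu\ge2$ and
$$n:=\nu-1,\qquad h:=\frac{\pi}{2\nu},\qquad \theta_k:=2kh,\qquad \sigma_k^\pm:=i\cos\theta_k\pm\sin\theta_k=ie^{\mp i\theta_k}\quad(1\le k\le n).$$

## 2 Problem formulation: MPC for Kronecker blocks

Consider the DAE
$$0=x_1-u,\qquad \dot x_j=x_{j+1}\quad(1\le j\le n) \tag{1}$$
with $x(t)\in\mathbb R^\nu$ and stage cost $\|x\|^2$. Its pencil is a nilpotent block of index $\nu$. Deleting $u$ and the first equation leaves the singular block $s[I_n,0]-[0,I_n]$. As in Ilchmann et al. (2022), the controller then prescribes the free variable $x_\nu$. The two systems have the same trajectories $x$, so everything below applies to both.

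The trajectories are $x=(y,\dot y,\dots,y^{(n)})$. Regularization gives a chain of $n$ integrators $(\widehat A,\widehat B)$ with state $\xi=(x_1,\dots,x_n)$, input $x_\nu$ and identity weights. Measuring $Ex$ means measuring $\xi$.

We admit arbitrary constraints $Fx+Gu\le\mathbf 1$ and any terminal region $\mathbb X_{\rm f}\subseteq\mathbb R^n$ with the origin in its interior, but no terminal cost.

**Algorithm.** Given a horizon $T>0$ and a time shift $\delta\in(0,T]$, repeat:

1. Measure $\xi$.
2. Minimize $\int_0^T\sum_{j=0}^n|y^{(j)}|^2\,dt$ over all trajectories that start at $\xi$, satisfy the constraints and end in $\mathbb X_{\rm f}$.
3. Apply the minimizer for $\delta$ time units.

The unconstrained minimizer is smooth and depends linearly on $\xi$. It is therefore feasible, and hence optimal, for small $\xi$. Near the origin, one step of the algorithm is thus a linear map $\xi\mapsto M\xi$, and $x$ is bounded between samples by a multiple of the last sample. Consequently the origin is locally exponentially stable if $\operatorname{spr}M<1$ and unstable if $\operatorname{spr}M>1$.

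## 3 The characteristic polynomial of the closed loop

For $\varepsilon\in\{\pm1\}^n$, write $\sigma_k:=\sigma_k^{\varepsilon_k}$ and define
$$\omega(\varepsilon):=\prod_k\varepsilon_k\sigma_ke^{-T\sigma_k}\prod_{j<k}(\sigma_k-\sigma_j). \tag{2}$$

**Proposition 1.** *All the numbers $\omega(\varepsilon)$ have the same argument, so that $\mathbb P(\varepsilon):=\omega(\varepsilon)/\sum_{\varepsilon'}\omega(\varepsilon')$ is a probability distribution. Its expectation satisfies*
$$\det(\lambda I-M)=\mathbb E\prod_{k=1}^n(\lambda-e^{\delta\sigma_k}). \tag{3}$$

*Proof.* We allow complex trajectories. A function $f$ is optimal for its own initial data if, and only if, $\sum_j\int_0^Tf^{(j)}\eta^{(j)}\,dt=0$ for all $\eta\in H^n(0,T)$ with zero initial data.

The $\sigma_k^\pm$ are the $2n$ distinct roots of $\sum_{j=0}^n(-\sigma^2)^j$, and $\sigma_k^-=-1/\sigma_k^+$. For such a root $\sigma$ and $f=\sigma e^{\sigma(t-T)}$, integration by parts and $(-\sigma^2)^\nu=1$ give
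$$\sum_{j=0}^n\int_0^Tf^{(j)}\eta^{(j)}\,dt=\sum_{l=0}^{n-1}\eta^{(l)}(T)\,\frac{\sigma^{l+1}-(-1/\sigma)^{l+1}}{\sigma+1/\sigma}.$$
The right-hand side is invariant under $\sigma\mapsto-1/\sigma$. Hence the linearly independent functions
$$f_k(t):=\sigma_k^+e^{\sigma_k^+(t-T)}-\sigma_k^-e^{\sigma_k^-(t-T)}$$
are optimal. Let $X(t):=(f_k^{(j-1)}(t))_{j,k=1}^n$. An optimal function with zero initial data vanishes, so $X(0)$ is invertible and $M=X(\delta)X(0)^{-1}$. Multilinearity and Vandermonde's formula yield
$$\det(\lambda X(0)-X(\delta))=\sum_\varepsilon\omega(\varepsilon)\prod_k(\lambda-e^{\delta\sigma_k}).$$

It remains to compute the argument of $\omega(\varepsilon)$. With $\phi_k=\varepsilon_k\theta_k$,
$$\sigma_k-\sigma_j=2e^{-i(\phi_j+\phi_k)/2}\sin\frac{\phi_k-\phi_j}2. \tag{4}$$
For $j<k$ the sine has the sign $\varepsilon_k$. Therefore
$$\frac{\omega(\varepsilon)}{|\omega(\varepsilon)|}=\prod_ki\,\varepsilon_k^k\,e^{-i\nu\phi_k/2}e^{-iT\cos\theta_k}=\prod_ki(-i)^ke^{-iT\cos\theta_k},$$
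which does not depend on $\varepsilon$. ∎

Let $\Lambda:=\{k\mid\varepsilon_k=1\}$ be the set of unstable choices. By (2) and (4), $\mathbb P(\Lambda)$ is proportional to
$$W(\Lambda):=\prod_{k\in\Lambda}a_k\prod_{\substack{j,k\in\Lambda\\ j<k}}d_{jk}^2,$$
where
$$d_{jk}:=\frac{|\sin(j-k)h|}{\sin(j+k)h}=\frac{|\tan jh-\tan kh|}{\tan jh+\tan kh}<1,\qquad a_k:=e^{-2T\sin\theta_k}\prod_{j\ne k}d_{jk}^{-1}.$$
These weights are invariant under $k\mapsto\nu-k$. Cancelling common sines in the last product gives
$$a_k=\frac{e^{-2T\sin\theta_k}}{2\cos^2kh}\prod_{l=1}^k\cot^2lh. \tag{5}$$
The size of $\Lambda$ is governed by the parameter
$$\kappa:=\frac{4\nu}{\pi}e^{-\pi T/\nu}.$$

**Lemma 2.**

1. *If $14\kappa\le k\le\nu/2$, then $a_k\le4^{-k}$.*
2. *If $\nu\to\infty$ and $\kappa\to\kappa_*<\infty$, then $a_k\to a_k^*:=(\kappa_*/2)^{2k}/(2\,k!^2)$ for every fixed $k$.*
3. *If $\kappa\to\infty$, then $\mathbb P(|\Lambda|>10^{-4}\kappa)\to1$.*

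*Proof.* With $q=\sin\theta_k/\theta_k$, we have $e^{-2T\sin\theta_k}=(\kappa h/2)^{2kq}$ and $0\le1-q\le\frac23(kh)^2$. Together with (5), this proves the second assertion.

For $k\le\nu/2$ we have $q\ge2/\pi$ and $(kh)^{q-1}\le e^{1/(3e)}$. Using $\cot t\le1/t$ and $k!\ge(k/e)^k$, we obtain
$$a_k\le\bigl(e\,(\kappa/2k)^q(kh)^{q-1}\bigr)^{2k}\le\bigl(4(\kappa/2k)^q\bigr)^{2k}.$$
Since $4\cdot28^{-2/\pi}<1/2$, the first assertion follows.

For the third, let $\kappa/8\le k\le\kappa/4$. Then $kh\le1/2$, so $\cot lh\ge0.9/(lh)$ for $l\le k$, and
$$a_k\ge\tfrac12(0.9\,\kappa/2k)^{2k}\ge\tfrac12\,1.8^{\kappa/4}.$$
As $\tan t/t$ is increasing,
$$d_{jk}^{-1}\le\frac{j+k}{|j-k|}\le1+\frac{2k}{|j-k|}\le\exp\sqrt{\frac{2k}{|j-k|}}.$$
If $k\notin\Lambda$, then $\sum_{j\in\Lambda}|j-k|^{-1/2}\le4\sqrt{|\Lambda|}$. If also $|\Lambda|\le10^{-4}\kappa$, it follows that
$$\frac{W(\Lambda\cup\{k\})}{W(\Lambda)}\ge a_ke^{-8\sqrt{2k|\Lambda|}}\ge\tfrac12e^{\kappa/20}.$$
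Thus $\mathbb P(k\notin\Lambda,\ |\Lambda|\le10^{-4}\kappa)\le2e^{-\kappa/20}$. For large $\kappa$, every set of this size misses some $k\in[\kappa/8,\kappa/4]$. Summing over $k$ finishes the proof. ∎

The products in (3) are complex, so their average could suffer from cancellation. The next lemma excludes this in the situations we need. For $\mathcal K\subseteq\{1,\dots,n\}$, let $\mathbb P_{\mathcal K}$ and $\mathbb E_{\mathcal K}$ denote conditioning on $\Lambda\subseteq\mathcal K$.

**Lemma 3.** *Let $D$ be a closed disc of radius $2r$, or a union of two disjoint such discs. Suppose that each $\sigma_k^\pm$, $k\in\mathcal K$, is within distance $r$ of a centre. Let $\psi$ be holomorphic near $D$ with $|\psi|\le2$ on $D$, and assume that $g_k:=\psi(\sigma_k^+)-\psi(\sigma_k^-)$ satisfies $|\operatorname{Im}g_k|\le1$ for $k\in\mathcal K$. Then, with an absolute constant,*
$$\mathbb E_{\mathcal K}\exp\sum_{k\in\Lambda}g_k=\exp\Bigl(\mathbb E_{\mathcal K}\sum_{k\in\Lambda}g_k+O(1)\Bigr).$$

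*Proof.* By Cauchy's determinant formula in the variables $\tan kh$, the symmetric matrix
$$L:=\left(\frac{\sqrt{a_ja_k\sin\theta_j\sin\theta_k}}{\sin(j+k)h}\right)_{j,k\in\mathcal K}$$
has the principal minors $W(\Lambda)$. In particular, $L>0$. Put $g=\operatorname{diag}(g_k)$ and $L_t=e^{tg/2}Le^{tg/2}$ for $t\in[0,1]$. Then
$$\det(I+L_t)=\sum_{\Lambda\subseteq\mathcal K}W(\Lambda)\exp\Bigl(t\sum_{k\in\Lambda}g_k\Bigr).$$
With the unitary matrix $U=e^{it\operatorname{Im}g/2}$, the Hermitian part of $U^{-1}(I+L_t)U^{-1}$ is at least $(\cos1)I$. Hence $R=(I+L_t)^{-1}$ exists and $\|R\|\le2$.

By Taylor's formula, it suffices to bound
$$\frac{d^2}{dt^2}\log\det(I+L_t)=\tfrac12\operatorname{tr}\bigl(gR(gL_t+L_tg)R\bigr). \tag{6}$$
Cauchy's integral formula gives $g=\frac1{2\pi i}\oint_{\partial D}\psi(z)g^z\,dz$, where $g^z$ is diagonal with
$$g_k^z=\frac1{z-\sigma_k^+}-\frac1{z-\sigma_k^-},\qquad \|g^z\|\le2/r.$$
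By (4),
$$\frac{g_j^z+g_k^z}{\sin(j+k)h}=\frac{2e^{i(k-j)h}}{(z-\sigma_j^+)(z-\sigma_k^-)}+\frac{2e^{i(j-k)h}}{(z-\sigma_k^+)(z-\sigma_j^-)}.$$
So $g^zL_t+L_tg^z$ has rank at most two. Moreover,
$$R(g^zL_t+L_tg^z)R=Rg^z+g^zR-2Rg^zR$$
has norm at most $24/r$, and hence trace norm at most $48/r$. Since $\partial D$ has length at most $8\pi r$ and $\|g\|\le4$, the expression (6) is bounded by an absolute constant. ∎

## 4 MPC without terminal costs: stability of the origin

**Theorem 4.** *Let*
$$T_\nu:=\frac\nu\pi\log\frac{4\nu}{\pi j_0}.$$
*For every $\alpha>0$ there is $\nu_0$ such that the following holds for the algorithm of Section 2 whenever $\nu\ge\nu_0$ and $0<\delta\le\min\{1,T\}$.*

1. *If $T\ge T_\nu+\alpha\nu$, then $\operatorname{spr}M<1$, and the origin is locally exponentially stable.*
2. *If $T\le T_\nu-\alpha\nu$, then $\operatorname{spr}M>1$, and the origin is unstable.*

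*Proof.* Note that $\kappa=j_0e^{-\pi(T-T_\nu)/\nu}$. A sequence of counterexamples with $\nu\to\infty$ would have a subsequence with $\kappa\to\kappa_*\in[0,\infty]$, where $\kappa_*<j_0$ in the first case and $\kappa_*>j_0$ in the second. This is excluded by Propositions 5 and 6 below. ∎

In the rest of this section, limits refer to a sequence $(\nu,T,\delta)$ with $\nu\to\infty$ and $0<\delta\le\min\{1,T\}$. By (3), the eigenvalues of $M$ in $|\lambda|\ge1$ are the zeros there of
$$H(\lambda):=\mathbb E\prod_{k\in\Lambda}b_k(\lambda),\qquad b_k(\lambda):=\frac{\lambda-e^{\delta\sigma_k^+}}{\lambda-e^{\delta\sigma_k^-}}.$$
The zero and the pole of $b_k$ are mirror images in the unit circle. The maximum principle therefore gives
$$|b_k(\lambda)|\le e^{\delta\sin\theta_k}\le e\qquad(|\lambda|\ge1). \tag{7}$$

### 4.1 Horizons near or above the threshold

**Proposition 5.** *Let $\kappa\to\kappa_*<\infty$. If $\kappa_*<j_0$, then eventually $\operatorname{spr}M<1$. If $\kappa_*>j_0$, then eventually $\operatorname{spr}M>1$.*

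*Proof.* **Step 1: the limit.** Let $\lambda=e^{\delta(i+\pi\zeta_\nu/\nu)}$ with $\operatorname{Re}\zeta_\nu\ge0$ and $\zeta_\nu\to\zeta$. For fixed $j,k$,
$$b_k\to\frac{\zeta-k}{\zeta+k},\qquad b_{\nu-k}\to1,\qquad d_{jk}\to\frac{|j-k|}{j+k},\qquad d_{j,\nu-k}\to1.$$
The second limit uses $|e^{i\delta}-e^{-i\delta}|\ge\delta$.

Split $\Lambda$ at $\nu/2$ and reflect its upper part by $k\mapsto\nu-k$. Lemma 2 and (7) permit dominated convergence over the resulting pairs of finite sets. In the limit the upper part factors out and cancels against the normalization. Hence
$$H(\lambda)\to B(\zeta):=\frac{\sum_\Lambda W_*(\Lambda)\prod_{k\in\Lambda}\frac{\zeta-k}{\zeta+k}}{\sum_\Lambda W_*(\Lambda)}, \tag{8}$$
where $\Lambda$ ranges over the finite sets of positive integers and
$$W_*(\Lambda):=\prod_{k\in\Lambda}a_k^*\prod_{\substack{j,k\in\Lambda\\ j<k}}\Bigl(\frac{j-k}{j+k}\Bigr)^2.$$
In the same way, $H(\lambda)\to1$ if $|\lambda|\ge1$ and $\nu|\lambda-e^{\pm i\delta}|/\delta\to\infty$ for both signs.

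**Step 2: identification.** If $\kappa_*=0$, then $B=1$. Otherwise we claim that
$$B(\zeta)=\sum_{m\ge0}\frac{(-\kappa_*^2/4)^m}{m!\,(\zeta+1)\cdots(\zeta+m)}=\Gamma(1+\zeta)(\kappa_*/2)^{-\zeta}J_\zeta(\kappa_*). \tag{9}$$
Insert the partial fraction expansion
$$\prod_{k\in\Lambda}\frac{\zeta-k}{\zeta+k}=1-\sum_{k\in\Lambda}\frac{2k}{\zeta+k}\prod_{j\in\Lambda\setminus\{k\}}\frac{k+j}{k-j}$$
into (8). This gives
$$B(\zeta)=1-\sum_{k\ge1}\frac{c_kB(k)}{\zeta+k},\qquad c_k:=2ka_k^*=\frac{(\kappa_*^2/4)^k}{k!\,(k-1)!}.$$
The series in (9) satisfies the same equation, because
$$\frac1{(\zeta+1)\cdots(\zeta+m)}=\sum_{k=1}^m\frac{(-1)^{k-1}}{(k-1)!\,(m-k)!\,(\zeta+k)}.$$
The difference $\Delta$ of the two functions is real and bounded on the positive integers, and
$$\sum_jc_j\Delta(j)^2=-\sum_{j,k}\frac{c_jc_k\Delta(j)\Delta(k)}{j+k}=-\int_0^\infty\Bigl(\sum_kc_k\Delta(k)e^{-kt}\Bigr)^2dt\le0.$$
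So all $\Delta(k)$ vanish, and the equation gives $\Delta\equiv0$.

**Step 3: zeros.** Suppose $J_\zeta(\kappa_*)=0$ with $\kappa_*>0$ and $\operatorname{Re}\zeta\ge0$. If $\zeta\ne0$ were imaginary, then also $J_{-\zeta}(\kappa_*)=0$, although these two functions have the nonzero Wronskian $-2\sin(\pi\zeta)/(\pi\kappa_*)$. If $\operatorname{Re}\zeta>0$, Bessel's equation gives
$$\zeta^2\int_0^{\kappa_*}|J_\zeta|^2\,\frac{dt}t=\int_0^{\kappa_*}t\bigl(|J_\zeta|^2-|J_\zeta'|^2\bigr)dt.$$
Hence $\zeta$ is real.

For $\zeta\ge0$, the first positive zero of $J_\zeta$ is a continuous, increasing and unbounded function of $\zeta$ (Watson, 1944, §§15.3, 15.6). Thus $B$ has no zero in $\overline{\mathbb C_+}$ if $\kappa_*<j_0$, and it has a positive zero if $\kappa_*>j_0$.

In the latter case, Hurwitz's theorem and (8) yield an eigenvalue with $|\lambda|>1$. In the former case, suppose that eigenvalues with $|\lambda|\ge1$ occur infinitely often. Since $M$ is real, the last sentence of Step 1 allows us to assume, along a subsequence, that $\nu|\lambda-e^{i\delta}|/\delta$ is bounded. Then (8) produces a zero of $B$ in $\overline{\mathbb C_+}$, a contradiction. ∎

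### 4.2 Shorter horizons

Stability need not be monotone in the horizon, so the remaining horizons require their own proof.

**Proposition 6.** *If $\kappa\to\infty$, then eventually $\operatorname{spr}M>1$.*

*Proof.* Assume that $\operatorname{spr}M\le1$ along a subsequence. We pass to further subsequences without comment. In particular, $\delta\to\delta_*\in[0,1]$, and $T/\nu$ converges in $[0,\infty]$.

**Case 1: $T/\nu\to\infty$.** Here $r:=14\pi\kappa/\nu\to0$. Put
$$\mathcal K:=\{k\mid\min(k,\nu-k)\le14\kappa\},\qquad H_{\mathcal K}:=\mathbb E_{\mathcal K}\prod_{k\in\Lambda}b_k.$$
By Lemma 2, $\sum_{k\notin\mathcal K}a_k\le3\cdot4^{-14\kappa}$. For disjoint sets,
$$W(\Lambda'\cup\Lambda'')\le W(\Lambda')\prod_{k\in\Lambda''}a_k.$$
Together with (7), this shows that $\mathbb P(\Lambda\subseteq\mathcal K)\to1$ and, uniformly on $|\lambda|\ge1$,
$$H=\mathbb P(\Lambda\subseteq\mathcal K)\bigl(H_{\mathcal K}+O(e^{-2\kappa})\bigr),\qquad|H_{\mathcal K}|\le e^{28\kappa r}. \tag{10}$$
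By assumption, $H$ has no zero in $|\lambda|>1$. The functions
$$U_\nu(\zeta):=\kappa^{-1}\log|H(e^{\delta(i+r\zeta)})|$$
are therefore harmonic on $\mathbb C_+$, and they are uniformly bounded above.

Place the mass $\mathbb P_{\mathcal K}(k\in\Lambda)/\kappa$ at $t_k:=k/(14\kappa)$ for each $k\le14\kappa$. These measures converge weakly to a measure $\mu\le14\,dt$ on $[0,1]$. By Lemma 2(3) and the symmetry $k\mapsto\nu-k$, we have $\mu\ne0$.

Fix $\zeta\in\mathbb C_+$ with $|\zeta|>100$, and let $\lambda=e^{\delta(i+r\zeta)}$. Apply Lemma 3 to
$$\psi(\sigma)=\log\frac{\lambda-e^{\delta\sigma}}{\lambda-e^{\pm i\delta}}\qquad\text{on }|\sigma\mp i|\le2r.$$
Uniformly for $|z|\le2$, we have $\psi(i+rz)\to\log(1-z/\zeta)$ and $\psi(-i+rz)\to0$. Since $\sigma_k^\pm=i+r(\pm t_k+o(1))$ for $k\le14\kappa$,
$$\kappa^{-1}\log|H_{\mathcal K}(\lambda)|\to V(\zeta):=\int\log\Bigl|\frac{\zeta-t}{\zeta+t}\Bigr|\,d\mu(t).$$
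As $|V(\zeta)|<1$, the error in (10) is negligible, and $U_\nu(\zeta)\to V(\zeta)$.

By Harnack's principle, $U_\nu$ converges to a harmonic function on $\mathbb C_+$. By unique continuation, this function equals $V$ on the connected set $\mathbb C_+\setminus[0,1]$, and hence almost everywhere. But the distributional Laplacian of $V$ on $\mathbb C_+$ is $2\pi\mu\ne0$, a contradiction.

**Preparation for Cases 2 and 3.** Let $e_\delta(\sigma):=(e^{\delta\sigma}-1)/\delta$ and $e_0(\sigma):=\sigma$, and set
$$p(z):=\delta^{-n}\det((1+\delta z)I-M)=\mathbb E\prod_k(z-e_\delta(\sigma_k)).$$
By assumption, the roots of $p$ satisfy $2\operatorname{Re}z+\delta|z|^2\le0$.

We use two properties of a function $\nu^{-1}\sum_{j=1}^n\log|z-z_j|$. Its gradient is at most the reciprocal of the distance to the nearest $z_j$. If all $\operatorname{Re}z_j\le0$, it is nondecreasing on $(0,\infty)$. By Arzelà–Ascoli and unique continuation, we obtain:

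> $(*)$ Such functions with all $\operatorname{Re}z_j\le0$ cannot converge, on a nonempty open subset of $\mathbb C_+$, to $\log|z|+a\operatorname{Re}(1/z)+c$ with $a>0$ and $c\in\mathbb R$.

Indeed, the convergence would extend to $\mathbb C_+$, whereas this limit decreases on $(0,a)$.

**Case 2: $T/\nu\to\tau\in(0,\infty)$.** Let $\mathcal M$ be the unit ball of real $L^\infty(0,\pi)$ with the weak-$*$ topology. Identify $\varepsilon$ with the function $m^\varepsilon\in\mathcal M$ that equals $\varepsilon_k$ on $(\theta_k-2h,\theta_k]$ and zero elsewhere. Write $m_l=\frac1\pi\int_0^\pi m(\theta)\sin l\theta\,d\theta$.

By (4),
$$\log|\omega(\varepsilon)|=\text{const}-\sum_{j<k}Q(\theta_j,\theta_k)\varepsilon_j\varepsilon_k-T\sum_k\varepsilon_k\sin\theta_k,$$
where
$$Q(\theta,\theta'):=\frac12\log\frac{\sin\frac{\theta+\theta'}2}{|\sin\frac{\theta-\theta'}2|}=\sum_{l\ge1}\frac{\sin l\theta\,\sin l\theta'}l.$$
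We have $0\le Q\le\frac12\log(\pi/|\theta-\theta'|)$. So the step approximations of $Q$, set to zero on the diagonal cells, converge in $L^1$. Uniformly in $\varepsilon$, and with a constant depending only on $\nu$ and $T$, it follows that
$$\nu^{-2}\log\mathbb P(\varepsilon)=\text{const}-\mathcal I(m^\varepsilon)+o(1),$$
where
$$\mathcal I(m):=\frac12\sum_{l\ge1}\frac{(m-m^0)_l^2}l,\qquad m^0(\theta):=-2\tau\sin\theta.$$

The functional $\mathcal I$ is continuous and strictly convex on the compact set $\mathcal M$, so it has a unique minimizer $m^*$. Every element of $\mathcal M$ is a limit of functions $m^\varepsilon$, and there are only $2^n=e^{o(\nu^2)}$ sign vectors. Hence $m^\varepsilon\to m^*$ in probability. The mean empirical distribution of the $\sigma_k$ therefore converges to the measure $\mu$ on the unit circle with density $(1\pm m^*(\theta))/(2\pi)$ at $ie^{\mp i\theta}$. By Lemma 2(3), $\mu$ gives positive mass to the open right semicircle.

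For $|z|>100$, apply Lemma 3 with all indices to $\psi(\sigma)=\log(1-e_\delta(\sigma)/z)$ on $|\sigma|\le2$. It yields
$$\nu^{-1}\log|p(z)|\to V(z):=\int\log|z-e_{\delta_*}(\sigma)|\,d\mu(\sigma). \tag{11}$$

Consider the continuous function $\Phi(\theta):=\sum_l(m^*-m^0)_l\sin(l\theta)/l$. Minimality forces $m^*=-1$ almost everywhere on $\{\Phi>0\}$ and $m^*=1$ almost everywhere on $\{\Phi<0\}$.

Suppose first that $\Phi\le0$ everywhere. Then
$$2\mathcal I(m^*)=\frac1\pi\int\Phi\,(m^*-m^0)\,d\theta=\frac1\pi\int_{\{\Phi<0\}}\Phi\,(1+2\tau\sin\theta)\,d\theta\le0.$$
So $m^*=m^0$, and $\mu$ has the density $(1-2\tau\operatorname{Re}\sigma)/(2\pi)$. Hence $V(z)=\log|z|+\tau\operatorname{Re}(1/z)$ for $|z|>100$, contradicting $(*)$.

Otherwise $\Phi>0$ on an interval, so $\mu$ vanishes on an open arc of the right semicircle. Let
$$\Omega:=\{z\mid2\operatorname{Re}z+\delta_*|z|^2>0\}.$$
The map $e_{\delta_*}$ is injective on the closed unit disc. It sends the open right semicircle to a crosscut of $\Omega$, and the closed left semicircle into the complement of $\Omega$. Because of the gap, $\Omega\setminus e_{\delta_*}(\operatorname{supp}\mu)$ is connected.

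By the gradient bound and (11), $\nu^{-1}\log|p|$ converges to a harmonic function on $\Omega$. It equals $V$ on this connected set, and hence almost everywhere in $\Omega$. Taking Laplacians shows that $\mu$ has no mass on the open right semicircle, a contradiction.

**Case 3: $\tau:=T/\nu\to0$.** For $|s|\le1/2$, define
$$v(\sigma):=\frac{e_\delta(\sigma)-e_\delta(s)}{\sigma-s}=\int_0^1e^{\delta(t\sigma+(1-t)s)}\,dt,\qquad Y(s):=\mathbb E\prod_kv(\sigma_k).$$
We have $v=e^{\delta(\sigma+s)/2}\sinh(\vartheta)/\vartheta$ with $\vartheta=\delta(\sigma-s)/2$. For $|\sigma|\le2$, we have $|\vartheta|\le5/4$ and hence $|\log(\sinh(\vartheta)/\vartheta)|<0.34$. Thus Lemma 3 applies to $\psi=\log v$. Since $\partial_s\psi$ is bounded,
$$\nu^{-1}\log|Y(s)|=c_\nu+O(|s|+1/\nu), \tag{12}$$
where $|c_\nu|\le2$ and $c_\nu$ does not depend on $s$. We may assume that $c_\nu\to c$.

Expand $w(\sigma):=e^{-T\sigma}v(\sigma)=\sum_jw_j\sigma^j$. Since $\delta\le T$, the integral for $v$ gives $|w_j|\le2T^j/j!$. Put
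$$\varphi(\sigma):=\sigma^\nu w(-1/\sigma),\qquad\varphi_0(\sigma):=\sum_{j=0}^n(-1)^jw_j\sigma^{\nu-j}.$$
Summing the tail gives
$$|\varphi(\sigma)-\varphi_0(\sigma)|\le4(e\tau)^\nu\qquad(|\sigma|\ge2\tau). \tag{13}$$
Lagrange interpolation at $0,\sigma_1,\dots,\sigma_n$ gives
$$w_0s\prod_k(s-\sigma_k)=\varphi_0(s)-\sum_k\varphi_0(\sigma_k)\ell_k(s),\qquad\ell_k(s):=\frac s{\sigma_k}\prod_{j\ne k}\frac{s-\sigma_j}{\sigma_k-\sigma_j}. \tag{14}$$
As $|\sigma_k-\sigma_j|\ge2|j-k|/\nu$,
$$\prod_{j\ne k}|\sigma_k-\sigma_j|\ge(2/\nu)^{n-1}(k-1)!\,(n-k)!\ge\frac{(n-1)!}{\nu^{n-1}}\ge e^{-\nu}.$$
Therefore $|\ell_k(s)|\le(2e)^\nu$.

Next, we claim that
$$\mathbb E\Bigl[\varphi(\sigma_k)\ell_k(s)\prod_jv(\sigma_j)\Bigr]=0\qquad\text{for each }k. \tag{15}$$
After multiplication by (2), the bracket depends on $\varepsilon_k$ only through the factor $\varepsilon_k\sigma_k^\nu w(\sigma_k)w(-1/\sigma_k)$. This factor is odd in $\varepsilon_k$, because $(\sigma_k^+)^\nu=(\sigma_k^-)^\nu$ and $\sigma_k^-=-1/\sigma_k^+$. This proves (15).

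Multiply (14) by $\prod_jv(\sigma_j)$, whose modulus is at most $e^\nu$, and take expectations. By (13) and (15), there is an absolute constant $C\ge1$ with
$$\bigl|w_0s\,p(e_\delta(s))-\varphi(s)Y(s)\bigr|\le(C\tau)^\nu\qquad(2\tau\le|s|\le1/2). \tag{16}$$

Fix $z\in\mathbb C_+$ with $|z|>e^3C$. Choose $s=\delta^{-1}\log(1+\delta\tau z)=\tau z(1+o(1))$, so that $e_\delta(s)=\tau z$. Then $w_0\to1$ and
$$\varphi(s)=s^\nu e^{T/s}e^{\delta s}\,\frac{1-e^{-\varrho}}\varrho,\qquad\varrho:=\delta(s+1/s).$$
Here $|\varrho|\le\nu$, and $\varrho$ stays in a sector $|\arg\varrho|\le\text{const}<\pi/2$. In such a sector, the modulus of the last fraction is comparable to $1/(1+|\varrho|)$. With (12), we obtain
$$\nu^{-1}\log|\tau^{-\nu}\varphi(s)Y(s)|\to\log|z|+\operatorname{Re}(1/z)+c>\log C.$$
By (16), $\nu^{-1}\log|\tau^{-n}p(\tau z)|$ has the same limit. This contradicts $(*)$ for the monic polynomials $\tau^{-n}p(\tau z)$. ∎

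## 5 The size of the terminal region

Now impose the constraints $\|x\|_\infty\le1$. Let $P>0$ solve
$$\widehat A^\top P+P\widehat A+I-P\widehat B\widehat B^\top P=0,$$
and let $K=\widehat B^\top P$. In the coordinates $\xi$, the terminal region of Ilchmann et al. (2022, Section 4) is
$$\mathbb X_0:=\bigl\{\xi\bigm|\xi^\top P\xi\le\lambda_{\min}(P)\max\{1,\textstyle\sum_j|K_j|\}^{-2}\bigr\}.$$
We compare it with $\mathbb X_1:=\{\xi\mid\xi^\top P\xi\le1/n\}$ and with the viability kernel $\mathcal V$, the set of initial states from which the constraints can be met forever. Every terminal region that is controlled invariant under the constraints lies in $\mathcal V$. Write
$$\operatorname{rad}\mathbb X:=\sup\{r\mid[-r,r]^n\subseteq\mathbb X\}.$$

**Theorem 7.** *The feedback $x_\nu=-K\xi$ leaves $\mathbb X_1$ invariant and respects the constraints there. Moreover,*
$$\operatorname{rad}\mathbb X_1\le\operatorname{rad}\mathcal V\le6\nu^{3/2}\operatorname{rad}\mathbb X_1.$$
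*With $\gamma=0.583\ldots$ equal to $2/\pi$ times Catalan's constant,*
$$\operatorname{rad}\mathbb X_0=e^{-2\gamma\nu+o(\nu)},\qquad\operatorname{rad}\mathbb X_1=e^{-\gamma\nu+o(\nu)}\qquad(\nu\to\infty).$$

*Proof.* Let $\chi(s)=s^n+\sum_jK_js^{j-1}$ be the closed-loop polynomial. The Riccati equation reads
$$(s+t)\sum_{j,l}P_{jl}s^{j-1}t^{l-1}=\chi(s)\chi(t)-\sum_{j=0}^n(st)^j. \tag{17}$$
Since $\chi$ is Hurwitz, setting $t=-s$ shows that $\chi(s)=\prod_k(s-\sigma_k^-)$. Its coefficients are positive, and $P_{nn}=K_n=\sum_k\sin\theta_k\le n$. By Cauchy–Schwarz, $(K\xi)^2\le n\,\xi^\top P\xi$.

Along the infinite-horizon optimal solution,
$$\xi_j^2=-2\int_0^\infty x_jx_{j+1}\,dt\le\xi^\top P\xi.$$
These two inequalities and the decrease of $\xi^\top P\xi$ prove the first assertion. They also show that $1/n\le\lambda_{\min}(P)\le P_{nn}\le n$.

Next,
$$\beta:=\chi(1)=1+\sum_jK_j=\prod_k(2+2\sin\theta_k)^{1/2}=e^{\gamma\nu+o(\nu)},$$
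because $\frac1{2\pi}\int_0^\pi\log(2+2\sin\theta)\,d\theta=\gamma$. Each entry of $P$ is an alternating sum of distinct coefficients of the right-hand side of (17), so $|P_{jl}|\le\beta^2+\nu$. Also $K_j^2\le nP_{jj}$. Hence $\Theta:=\max_{\|\xi\|_\infty\le1}\xi^\top P\xi$ satisfies
$$(\beta-1)^2/n^3\le\Theta\le n^2(\beta^2+\nu).$$
The ellipsoid $\{\xi^\top P\xi\le\rho\}$ has radius $\sqrt{\rho/\Theta}$. This gives both asymptotic formulas.

Finally, let $[-r,r]^n\subseteq\mathcal V$ and $\|\tilde\xi\|_\infty\le r/e$. By Leibniz's rule, multiplication of a trajectory by $e^{t/n}$ turns the initial data $\tilde\xi$ into data $\xi$ with $\|\xi\|_\infty\le r$. Take an admissible $y$ starting at $\xi$. Then $\tilde y=e^{-t/n}y$ starts at $\tilde\xi$ and satisfies $|\tilde y^{(j)}|\le e^{1-t/n}$ almost everywhere for $j\le n$. Its cost is at most $4\nu^2$, so $\tilde\xi^\top P\tilde\xi\le4\nu^2$. Thus
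$$r\le2e\nu/\sqrt\Theta\le6\nu^{3/2}\operatorname{rad}\mathbb X_1.\qquad∎$$

## 6 Example

Let $\nu=8$, so that $T_8\approx3.68$. As $\delta\to0$, the matrix $(M-I)/\delta$ tends to the companion matrix $\dot X(0)X(0)^{-1}$. Its characteristic polynomial $p$ is determined by seven linear conditions: $zp(z)e^{-Tz}$ takes the same value at $\sigma_k^+$ and $\sigma_k^-$. The rounded results are as follows.

| $T$ | Coefficients of $p$, in descending order | First column of the Routh array |
|---|---|---|
| 3 | 1, 2.99, 4.47, 4.42, 3.21, 1.76, 0.69, 0.15 | 1, 2.99, 2.99, 1.80, 0.75, 0.19, −0.21, 0.15 |
| 4 | 1, 3.90, 7.48, 9.29, 8.19, 5.16, 2.17, 0.47 | 1, 3.90, 5.09, 4.04, 2.34, 1.07, 0.44, 0.47 |

For small time shifts, the closed loop has two unstable eigenvalues at $T=3$ and is stable at $T=4$. This computation is only an illustration and is not used in the proofs.

## 7 Conclusions and open problem

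For the two Kronecker blocks with unit weights and time shifts at most one, the terminal cost of Ilchmann et al. (2022) can be dropped only at the price of a horizon $T_\nu+o(\nu)$. Keeping a terminal constraint with the origin in its interior does not lower this price. Under unit box constraints, their terminal region can be enlarged by an exponential factor, and the enlarged ellipsoid has optimal inradius up to the factor $6\nu^{3/2}$.

The proof of Theorem 4 uses compactness and gives no explicit value of $\nu_0$. It also leaves open time shifts larger than one, and whether stability switches exactly once inside the window of width $o(\nu)$.

## References

Boccia, A., Grüne, L., & Worthmann, K. (2014). Stability and feasibility of state-constrained linear MPC without stabilizing terminal constraints. *Proc. MTNS 2014*, 453–460.

Chen, W.-H., Ballance, D. J., & Gawthrop, P. J. (2003). Optimal control of nonlinear systems: A predictive control approach. *Automatica, 39*, 633–641.

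Couthures, A., Bianchin, G., & Hendrickx, J. M. (2026). Performance estimation reveals worst-case limitations of finite-horizon LQR. arXiv:2612.24277.

Gross, D. J., & Witten, E. (1980). Possible third-order phase transition in the large-$N$ lattice gauge theory. *Phys. Rev. D, 21*, 446–453.

Hirota, R. (1971). Exact solution of the Korteweg–de Vries equation for multiple collisions of solitons. *Phys. Rev. Lett., 27*, 1192–1194.

Ilchmann, A., Witschel, J., & Worthmann, K. (2019). Model predictive control for linear DAEs without terminal constraints and costs. *IFAC-PapersOnLine, 52*(16).

Ilchmann, A., Witschel, J., & Worthmann, K. (2022). Model predictive control for singular differential-algebraic equations. arXiv:2202.03256.

Kalyabin, G. A. (2002). The best extension operators for Sobolev spaces on the half-line. *Funktsional. Anal. i Prilozhen., 36*(2), 28–37.

Kalyabin, G. A. (2003). Extrapolations with the least norms in the Sobolev spaces $W_2^n$ on the half-axis and the whole axis. *Trudy Mat. Inst. Steklova, 243*, 230–236.

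Kay, I., & Moses, H. E. (1956). Reflectionless transmission through dielectrics and scattering potentials. *J. Appl. Phys., 27*, 1503–1508.

Reble, M., & Allgöwer, F. (2012). Unconstrained model predictive control and suboptimality estimates for nonlinear continuous-time systems. *Automatica, 48*, 1812–1817.

Tsiamis, A., Ziemann, I., Morari, M., Matni, N., & Pappas, G. J. (2022). Learning to control linear systems can be hard. arXiv:2205.14035.

Watanabe, K., Kametaka, Y., Nagai, A., Takemura, K., & Yamagishi, H. (2008). The best constant of Sobolev inequality on a bounded interval. *J. Math. Anal. Appl., 340*, 699–706.

Watson, G. N. (1944). *A treatise on the theory of Bessel functions* (2nd ed.). Cambridge University Press.
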